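# Minimax Error Probability for Tracking a Switching Discrete Optimum Via Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately an adaptive algorithm can follow the best of $S$ candidates, such as the spreading codes of a CDMA user, when it observes one noisy pairwise comparison per frame. The best candidate is assumed to win each of its comparisons with probability at least $1/2+\Delta$, and to change with conditional probability at most $\varepsilon$ per frame, where $\Delta,\varepsilon\le 1/4$. No other structure is assumed. We prove that the minimax long-run error probability is within absolute constant factors of $B/(1+B)$, where**

$$B=\frac{\varepsilon S}{\kappa}+\frac{\varepsilon}{D}\log\Big(2+\frac D\varepsilon\Big),\qquad \kappa=\log\frac1{1-4\Delta^2},\qquad D=2\Delta\log\frac{1+2\Delta}{1-2\Delta}.$$

**The ratio tends to one as $S\to\infty$ or $\varepsilon/\Delta^2\to0$, provided that either $\Delta\to0$ or the first term of $B$ is negligible compared with the second. The upper bound is attained by an algorithm that is given $\Delta$ and $\varepsilon$ and stores three candidates. For an irreducible Markov hypermodel with one regime per candidate, it can be attained with more memory and without knowing either parameter. The customary random search loses an unbounded factor, whatever filter is applied to its output.**

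***Index Terms*—Discrete stochastic optimization, error probability, minimax bounds, noisy comparisons, spreading code adaptation, tracking.**

## I. Introduction

Discrete stochastic approximation algorithms optimize over a finite set by comparing noisy evaluations of its elements. In a code-division multiple-access (CDMA) system, the elements are spreading codes, and the best one changes as the channel fades and as users arrive and leave. The number $S$ of codes is exponential in the spreading gain. A tracking analysis should therefore describe how the error depends on $S$, as well as on the rate $\varepsilon$ at which the optimum moves.

Krishnamurthy, Wang, and Yin [9] combined the random search of Andradóttir [2] with an adaptive filter of step size $\mu$. For a Markov optimum, they bounded the mean-square error of the filter by $\mathcal O(\mu+\varepsilon/\mu)$ [9, Theorem 3]. Their main result [9, Corollary 2] converts this, for $\mu$ of order $\sqrt\varepsilon$, into an error probability of $\mathcal O(\varepsilon^{1/2-\alpha})$ for every $\alpha\in(0,1/2)$. The dependence on $S$ is unspecified, and the algorithm stores $S$ numbers. Limit theorems for step sizes comparable to $\varepsilon$ appear in [18] and [11].

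Three other lines of work bear on the problem.

- For a fixed hidden Markov model without control of the observations, Khasminskii and Zeitouni [7] found the leading constant of the optimal filter's error, which has order $\varepsilon\log(1/\varepsilon)$. Pambukyan and Nersisyan [13] recently obtained constants for sliding and exponential windows. This order, for a fixed model, is thus not new.
- For a single change with controlled sampling, asymptotically optimal detection rules are given in [17] and [15].
- Learning from comparisons is studied under the name of dueling bandits. The closest loss there is the weak regret, which counts the frames in which neither compared item is the best. It has order $S/\Delta^2$ for a fixed optimum with margin $\Delta$ [14], [16]. For $L$ changes in $T$ frames, Kolpaczki, Bengs, and Hüllermeier [8] bound it by $\mathcal O((L+1)S\Delta^{-2}\log(S+T))$.

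These results do not give the smallest error probability when changes recur, the comparisons are chosen adaptively, and $S$ may be large.

This paper determines that probability to within absolute constants for all $S$, $\Delta$, and $\varepsilon$ in the stated ranges. It gives the exact leading term in the regimes listed in the abstract. Section II formulates the problem under weaker hypotheses than those of [9]. Section III presents an algorithm that alternates between searching for a good code and confirming it. Section IV contains the main result, Theorem 1, which shows that the costs of search and confirmation add. That section also treats arbitrary switching times and unknown parameters, and shows that the search rule of [2], [9] pays the product of $S$ and a logarithm instead. Section V describes what remains open. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

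## II. System Description and Problem Formulation

### A. Notation

Frames are indexed by $n=1,2,\dots$. The set of codes is $\mathcal S$, and $S=|\mathcal S|\ge2$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For $\Delta,\varepsilon\in(0,1/4]$, put $z=2\Delta$ and

$$u=\log(1+z),\quad v=-\log(1-z),\quad \kappa=v-u,\quad \lambda=u+v,\quad D=z\lambda. \tag{1}$$

Then $\kappa=\sum_{k\ge1}z^{2k}/k$ and $D=2\sum_{k\ge1}z^{2k}/(2k-1)$. Since $z\le1/2$,

$$\tfrac34\kappa\le z^2,\quad \tfrac32\kappa\le D\le2\kappa,\quad v\le2z,\quad \lambda^2\le4D,\quad \lambda<1.1,\quad D<0.55. \tag{2}$$

Our results are expressed through

$$B_1=\frac{\varepsilon S}{\kappa},\quad B_2=\frac\varepsilon D\log\Big(2+\frac D\varepsilon\Big),\quad B=B_1+B_2,\quad F=\frac B{1+B},\quad R=\frac{DB}\varepsilon . \tag{3}$$

Note that $R=SD/\kappa+\log(2+D/\varepsilon)\ge 3S/2\ge3$.

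### B. The Tracking Problem

In frame $n$, the receiver selects two distinct codes $i,j$ and obtains noisy estimates of their performance, for example of their signal-to-interference-plus-noise ratios (SINRs). The code with the larger estimate *wins*, and ties are broken by a fair coin. Let $p_n(i,j)=1-p_n(j,i)$ be the probability that $i$ wins.

An *environment* is a random sequence of matrices $\{p_n\}$ that the receiver does not influence. Given the whole sequence, the earlier frames, and the selected pair, $i$ wins with probability $p_n(i,j)$. We impose two conditions.

**(A1) Margin:** For every $n$ there is a code $s^*[n]$ such that $p_n(s^*[n],j)\ge1/2+\Delta$ for all $j\ne s^*[n]$.

**(A2) Slow switching:** $P(s^*[n+1]\ne s^*[n]\mid p_1,\dots,p_n)\le\varepsilon$ for every $n$.

Comparisons among the other codes need not be transitive, and $p_n$ may change in every frame.

A *tracker* chooses the pair for frame $n$ and an estimate $\hat s[n]$, using the earlier outcomes and independent random numbers. Its error probability is

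$$\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{n=1}^TP(\hat s[n]\ne s^*[n]). \tag{4}$$

Let $\mathcal E^*=\mathcal E^*(S,\Delta,\varepsilon)$ be the infimum over trackers of the supremum of (4) over environments satisfying (A1) and (A2). Both adaptive algorithms of [9] are trackers in this sense.

*Example—Markov Environment:* Let $s^*[n]$ be a Markov chain on $\mathcal S$ with transition matrix $\boldsymbol I+\varepsilon\boldsymbol Q$, where the generator is scaled so that $\max_i|q_{ii}|=1$. Let $p_n=p^{(i)}$ when $s^*[n]=i$, and suppose that $p^{(i)}(i,j)>1/2$ for $j\ne i$. This is the setting of conditions (M1) and (C1) in [9]. (A code and its negative have the same SINR and are counted once.) Conditions (A1) and (A2) hold with

$$\Delta=\min\Big\{\tfrac14,\ \min_{i\ne j}p^{(i)}(i,j)-\tfrac12\Big\}.$$

We do not need condition (C2) of [9], which requires the optimum to beat any third code more often than its competitors do.

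*Example—Flat Environment:* Let $s^*[1]$ be uniform, and let the optimum move with probability $\varepsilon$ per frame to a uniformly chosen different code. The optimum wins with probability exactly $1/2+\Delta$, and all other comparisons are fair. Independent Gaussian evaluations with one elevated mean produce such comparisons. This is a Markov environment, and it satisfies (C2) as well.

## III. A Search-and-Confirm Tracking Algorithm

### A. Rationale

After a switch, a tracker must find the new optimum among $S$ codes. It must also collect enough evidence to abandon an estimate that is rarely wrong. The second task needs high confidence but involves only two codes, so we perform the tasks separately. This division goes back to Chernoff [6] and Burnashev [4].

The search is a sequence of gambler's ruin matches in which the survivor stays, as in [5]. Related ideas are the sequential scans of [10], [17] and the budget held by a stored champion in [3]. Our stakes are asymmetric: the winner of a comparison gains $u$ and the loser pays $v$. The total capital therefore falls by exactly $\kappa$ per frame, whatever the outcome. This guarantees the speed of the search without any assumption on the nonoptimal codes.

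Confirmation uses a cumulative sum [12]. Its threshold grows with the age of the current estimate and is reset on replacement, like the round lengths in [8]. We abandon a test as soon as its evidence accumulates too slowly, and carry any positive evidence to the next test. This limits the time that misleading codes can waste.

### B. The Algorithm

The parameters are $\Delta$, a tolerance $\gamma\in(0,1/2]$, and a restart probability $\rho\in(0,1)$. Put

$$\eta=\gamma+\sqrt\Delta,\qquad b=\gamma^{-2},\qquad g=4b,\qquad h(k)=b+(1+\gamma)\log k. \tag{5}$$

**Algorithm 1 (Search and confirm)**

*Step 0—**Initialization:*** Set the estimate $\hat s$ and the *holder* $s$ equal to a fixed code. Set the holder's capital $x$, the evidence $Z$, and the counter $k$ to zero.

*Step 1—**Match:*** Draw an *entrant* uniformly from $\mathcal S-\{s\}$ and give it capital $\eta$. Compare it with the holder once per frame, adding $u$ to the winner's capital and subtracting $v$ from the loser's. Stop when one code is *ruined*, that is, when its capital is negative. Let $(s,x)$ be the other code and its capital.

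- If $x<g$, repeat Step 1.
- If $x\ge g$, say that $s$ is *nominated* and set $x=0$. Repeat Step 1 if $s=\hat s$, and go to Step 2 otherwise.

*Step 2—**Test:*** Set $k\leftarrow k+1$, $Z\leftarrow\max(Z,0)$, and $Z_0=Z$. Compare $s$ with $\hat s$ once per frame. Add $\lambda$ to $Z$ when $s$ wins, and subtract $\lambda$ when it loses. After the $t$th comparison of the test, proceed as follows.

- If $Z\ge h(k)$, *appoint* $s$: set $\hat s=s$ and $Z=k=0$, and go to Step 1.
- Otherwise, if $Z-Z_0<(1-\gamma)Dt-b$, *abandon* the test: set $s=\hat s$, ignore the next $\lceil1/D\rceil$ frames, and go to Step 1.
- Otherwise, continue the test.

*Step 3—**Forgetting:*** At the beginning of every frame, independently with probability $\rho$, interrupt the current step and return to Step 0.

The output $\hat s[n]$ is the value of $\hat s$ before the outcome of frame $n$ is processed.

*Memory and Computation:* The algorithm stores three codes and a fixed number of scalars. Besides the two evaluations, a frame requires at most one random code and a bounded number of scalar operations.

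## IV. Tracking Analysis

### A. The Minimax Error Probability

**Theorem 1:** There are absolute constants $c,C>0$ such that, for all $S\ge2$ and $\Delta,\varepsilon\in(0,1/4]$,

$$\max\{c,\ 1-CR^{-1/3}\}\ \le\ \frac{\mathcal E^*(S,\Delta,\varepsilon)}{B/(1+B)}\ \le\ 1+CR^{-1/5}+C\sqrt\Delta\,\frac SR. \tag{6}$$

Algorithm 1 satisfies the upper bound with $\gamma=R^{-1/5}/2$ and $\rho=\gamma\varepsilon$. The lower bound holds for every tracker in the flat environment, even with the lower limit in (4).

In particular, if $\Delta\to0$ and $R\to\infty$, with no further relation among the parameters, then

$$\mathcal E^*\sim\frac B{1+B},\qquad B\sim\frac{\varepsilon}{8\Delta^2}\Big[2S+\log\Big(2+\frac{8\Delta^2}\varepsilon\Big)\Big]. \tag{7}$$

For fixed $\Delta$, $\varepsilon\to0$, and $S=o(\log(1/\varepsilon))$, we obtain $\mathcal E^*\sim\varepsilon\log(1/\varepsilon)/D$. In all regimes, $\mathcal E^*\to0$ if and only if $\varepsilon S/\Delta^2\to0$.

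The argument for the upper bound also applies without a probabilistic model for the switches.

**Theorem 2:** Let $\{p_n\}$ be a deterministic sequence satisfying (A1), whose optimum changes $L$ times in the first $T$ frames. For any $\gamma\in(0,1/2]$ and $\rho\in(0,1)$, the expected number of errors of Algorithm 1 in these frames is at most

$$(1+L+\rho T)\Big[(1+C\gamma+C\sqrt\Delta)\frac S\kappa+\frac{(1+4\gamma)\log(2+D/\rho)+C\gamma^{-3}}D\Big]. \tag{8}$$

For $T\ge2$, the choice $\gamma=1/2$, $\rho=1/T$ gives $\mathcal O((L+1)(S+\log T)/\Delta^2)$ errors.

### B. Markov Hypermodels

The next statement is the direct counterpart of [9, Corollary 2].

**Corollary 1:** In a Markov environment, with Algorithm 1 tuned as in Theorem 1, $P(\hat s[n]\ne s^*[n])$ converges as $n\to\infty$. The limit is at most $F$ times the right side of (6). If the matrices $p^{(i)}$ are fixed and $\varepsilon\to0$, then

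$$\lim_{n\to\infty}P(\hat s[n]\ne s^*[n])\le(1+o(1))\frac{\varepsilon\log(1/\varepsilon)}D .$$

Algorithm 1 uses a lower bound on the margin, which the algorithms of [9] do not. In the long run, this knowledge can be dispensed with.

**Corollary 2:** There is a tracker, depending only on $\mathcal S$, with the following property. In every Markov environment with irreducible $\boldsymbol Q$, its error probability (4) is at most $F$ times the right side of (6), with a larger absolute constant $C$.

This tracker estimates the model from a vanishing fraction of the frames. It does not have the small memory of Algorithm 1, and we give no bound on its transient.

### C. Comparison With Random Search

The search in [2], [9] compares its state $Y[n]$ with a uniformly drawn different code and takes the winner as $Y[n+1]$. A better step size or filter cannot make this search attain (6).

**Proposition 1:** In the flat environment, every tracker that selects its pairs by this rule satisfies

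$$\mathcal E\ge c\min\{1,\ B_1\log(2+1/B_1)\}. \tag{9}$$

When $B_1\le1/2$, we have $B\le CB_1(1+S^{-1}\log(1/B_1))$. Such a tracker then has $\mathcal E/\mathcal E^*\ge c\min\{S,\log(1/B_1)\}$, even if it uses the optimal filter.

## V. Concluding Remarks

Under (A1) and (A2), a switch costs about $S/\kappa$ frames of search and $\log(2+D/\varepsilon)/D$ frames of confirmation. These two costs determine the minimax error probability through (6), including when reliable tracking is impossible.

Two questions remain. First, for fixed $\Delta$, our bounds determine the constant of the search term only to within a factor $1+\mathcal O(\sqrt\Delta)$. Second, the lower bound concerns comparisons of an unstructured objective. A receiver that uses the numerical estimates, or the quadratic form of the SINR, may do better.

## Appendix A: Proofs of the Upper Bounds

In Lemmas 1 and 2, the matrices are deterministic, one code $j$ is optimal with margin $\Delta$ in all remaining frames, and Step 3 is switched off. We use Ville's inequality: a nonnegative supermartingale starting at one ever reaches $e^t$ with probability at most $e^{-t}$.

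A *visit* is a run of consecutive matches played by $j$, ending when $j$ is ruined or nominated. A visit contains at most one nomination, which occurs at its end.

**Lemma 1:** The following hold conditionally on the past.

1. The expected remaining length of a visit is at most $6(g+2)/D$.
2. A visit that $j$ begins as the entrant ends in its nomination with probability at least $1-e^{-\eta}$.
3. A newly started test of $j$ ends in its appointment with probability at least $1-\gamma$.
4. When $j$ has just been appointed, the probability that it is ever replaced is at most $\gamma^2$.

*Proof:* Code $j$ wins each of its comparisons with conditional probability $p\ge(1+z)/2$.

1) A match starts with total capital below $g+1$. The total decreases, and neither capital falls below $-v\ge-1$. Hence each capital is at most $g+2$. The capital of $j$ starts nonnegative and has drift $pu-(1-p)v\ge(D-\kappa)/2\ge D/6$. Optional stopping gives the claim.

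2) Since $p/(1+z)+(1-p)/(1-z)\le1$, the exponential of minus the capital of $j$ is a supermartingale. Ruin from capital $\eta$ thus has probability at most $e^{-\eta}$.

3) The increments of $Z$ are $\pm\lambda$ with mean at least $D$. By Hoeffding's lemma and $\lambda^2\le4D$,

$$\exp\{-\tfrac\gamma2[Z_t-Z_0-(1-\gamma)Dt]\}$$

is a supermartingale, where $Z_t$ is the value after $t$ comparisons. Abandonment therefore has probability at most $e^{-\gamma b/2}\le\gamma$. The test terminates because its two boundaries cross.

4) In tests against $j$, the nominee wins with probability at most $(1-z)/2$. The exponential of an increment of $Z$ therefore has conditional mean at most one. Suppose that $j$ is replaced in test $k$, and let $l\le k$ be the last test that started from $Z_0=0$. The increments since the start of test $l$ then sum to at least $h(k)\ge h(l)$. For each fixed $l$, this has probability at most $e^{-h(l)}$. Finally, $\sum_le^{-h(l)}\le e^{-b}(1+1/\gamma)\le\gamma^2$. □

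Define

$$a_0=\frac{\eta+v}\kappa,\qquad q=\frac{(1-e^{-\eta})(1-\gamma)}S,\qquad a=\frac{a_0}q,\qquad r=1-\frac1a .$$

Here $a_0\ge1$. Since $\eta/(1-e^{-\eta})\le1+\eta$ and $v/\eta\le4\sqrt\Delta$,

$$a\le(1+C\gamma+C\sqrt\Delta)S/\kappa. \tag{10}$$

**Lemma 2:** Start from any reachable state with $\hat s\ne j$ and counter $k_0$. Let $\tau$ be the number of frames until $j$ is appointed. For every integer $\sigma\ge1$,

$$\mathbf E\min(\tau,\sigma)\le\sum_{t=1}^\sigma r^t+\omega(k_0),\qquad \omega(k)=\frac{(1+4\gamma)\log(1+k)+C\gamma^{-3}}D. \tag{11}$$

In particular, $\mathbf E\tau\le a+\omega(k_0)$.

*Proof:* Up to time $\tau$, let $M$ count the matches that start with a holder other than $j$, let $J$ count the visits, and let $N$ count the nominations.

Consider a match counted by $M$. By Lemma 1, with conditional probability at least $q$, its entrant is $j$ and the resulting visit leads to appointment. This is decided before the next such match starts. Also, $j$ is not the holder after an unsuccessful visit or test. Every visit except possibly the first therefore starts with $j$ as the entrant. Consequently,

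$$P(M>l)\le(1-q)^l\quad(l=0,1,\dots),\qquad \mathbf EJ\le1+\frac1{Sq}\le\frac C\gamma, \tag{12}$$

and $\tau$ is finite almost surely.

Write $\tau=T_1+T_2+T_3$. Here $T_1$ counts frames in matches without $j$, $T_2$ counts frames in visits, and $T_3$ counts frames in tests and the pauses that follow them. Lemma 1 and (12) give $\mathbf ET_2\le C\gamma^{-3}/D$.

*Matches.* Suppose that a match lasts $t$ frames, starts with holder's capital $x$, and passes capital $x^+$ to the next match. The ruined code ends with at least $-v$, so

$$\kappa t+g\,1_{\{\text{nomination}\}}+x^+\le x+\eta+v .$$

Apply this to the at most $M+1$ matches without $j$, counting in full a match already in progress. For a visit, use only $g\,1_{\{\text{nomination}\}}+x^+\le g$. The first holder's capital is below $g$, so summation gives

$$\kappa T_1+gN\le(\eta+v)M+(g+2)(J+1). \tag{13}$$

*Tests.* At most $N+1$ tests contribute to $T_3$. Again we count in full one that is already in progress or in its pause. Consider a test with $t$ comparisons, and let $t'\le t+1+1/D$ include the pause. Define $Z^+=h(k)$ if it ends in appointment, and $Z^+=\max(Z_t,0)$ otherwise. In both cases $Z_{t-1}\le Z^++\lambda$. The test had not been abandoned earlier, so $(1-\gamma)D(t-1)\le Z_{t-1}-Z_0+b$. Since $\lambda+2D+1<4\le b$,

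$$(1-\gamma)Dt'\le Z^+-Z_0+2b.$$

After an abandonment, $Z^+$ is the starting value of the next test. Thus $l$ successive tests against the same estimate, the last of which replaces it, satisfy

$$(1-\gamma)D\sum t'\le h(k)+2bl .$$

For the first estimate $k\le k_0+l$, and for each later one $k=l$. Moreover, $h(k_0+l)\le(1+\gamma)\log(1+k_0)+bl$. Summing over the estimates and using $3b/((1-\gamma)D)\le g/\kappa$, we obtain

$$T_3\le\frac{(1+4\gamma)\log(1+k_0)}D+\frac{g(N+1)}\kappa. \tag{14}$$

*Conclusion.* The terms involving $N$ in (13) and (14) cancel. Hence $\tau\le a_0\max(M-1,0)+W$, where $W\ge0$ and $\mathbf EW\le\omega(k_0)$. By (12) and $a_0\ge1$,

$$P(a_0(M-1)>t)\le(1-q)^{t/a_0}\le r^t\qquad(t\ge0).$$

Integrating over $[0,\sigma]$ gives (11), after absorbing an additive one into $\omega$. □

### Proof of Theorem 2

Divide the first $T$ frames into *stretches*, starting a new one at each switch and each restart. Condition on the restart times. Lemmas 1 and 2 apply within a stretch, because we may extend its last matrix indefinitely and omit later restarts without affecting that stretch.

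Consider a stretch of length $\sigma$ with optimum $j$ and initial counter $k_0$. Its first run of errors starts either at its beginning or just after $j$ is replaced, when the counter is zero. In either case, (11) bounds the expected part of that run inside the stretch.

Every further run requires the replacement of $j$ after an appointment within the stretch. By Lemma 1, the expected number of such runs is at most $\gamma^2/(1-\gamma^2)\le2\gamma^2$. Each has conditional mean length at most $a+\omega(0)$.

Now average over the restart times. After a restart, $k_0=0$. At a switch, the pauses ensure that $k_0\le1+DU$, where $U$ is the number of frames since the last initialization. Since $\mathbf EU\le1/\rho$, Jensen's inequality gives $\mathbf E\log(1+k_0)\le\log(2+D/\rho)$.

Let frame $n$ be the $A_n$th frame of its stretch. The expected number of stretches is at most $1+L+\rho T$, so

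$$\sum_{n=1}^TP(\hat s[n]\ne s^*[n])\le\sum_{n=1}^T\mathbf Er^{A_n}+(1+L+\rho T)w, \tag{15}$$

where

$$w=2\gamma^2a+\frac{(1+4\gamma)\log(2+D/\rho)+C\gamma^{-3}}D .$$

Each stretch contributes at most $a$ to $\sum_nr^{A_n}$. Together with (10), this proves (8). □

### Proof of the Upper Bound in Theorem 1

Average (15) over the environment, and put $\varepsilon_1=\varepsilon+\rho$. By (A2), given the past matrices and restarts, a new stretch starts with probability at most $\varepsilon_1$. Thus $y_n=\mathbf Er^{A_n}$ satisfies $y_{n+1}\le r[y_n+\varepsilon_1(1-y_n)]$ and $y_1=r$. It follows that

$$y_n\le\frac{(a-1)\varepsilon_1}{1+(a-1)\varepsilon_1}+r^n .$$

Since $\mathbf EL\le\varepsilon T$,

$$\frac1T\sum_{n=1}^TP(\hat s[n]\ne s^*[n])\le\frac{a\varepsilon_1}{1+a\varepsilon_1}+\varepsilon_1w+\frac{a+w}T. \tag{16}$$

Take $\rho=\gamma\varepsilon$ and $\gamma=R^{-1/5}/2$, so that $\varepsilon/D=B/R=32\gamma^5B$. By (10) and (16),

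$$\mathcal E\le(1+C\gamma)\Big(\frac{B_1}{1+B_1}+B_2\Big)+C\sqrt\Delta\frac{B_1}{1+B_1}+C\gamma^2B. \tag{17}$$

If $B\ge1/\gamma$, then simply $\mathcal E\le1\le(1+\gamma)F$. Otherwise $\gamma^2B\le2\gamma F$ and $\varepsilon/D\le32\gamma^4$, whence $B_2\le C\gamma$. From $1+B\le(1+B_1)(1+B_2)$ and $B_1/B\le2S/R$, we get

$$\frac{B_1}{1+B_1}+B_2\le(1+B_2)^2F,\qquad \frac{B_1}{1+B_1}\le C\frac SRF .$$

Substitution in (17) completes the proof. □

### Proof of Corollary 1

Let $f_t(i)$ be the error probability $t$ frames after a restart made in regime $i$, given no further restart. Conditioning on the last restart gives

$$P(\hat s[n]\ne s^*[n])=\sum_{t=0}^{n-2}\rho(1-\rho)^t\sum_iP(s^*[n-t]=i)f_t(i)+\mathcal O((1-\rho)^{n-1}).$$

The law of $s^*[n]$ converges, since its transition matrix has a positive diagonal. By dominated convergence the error probability has a limit, which must equal (4). Now apply Theorem 1. □

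### Proof of Corollary 2

We use the following result [1, Theorem 1]. Consider stationary hidden Markov models with $S$ states, an ergodic transition matrix of full rank, and pairwise distinct emission laws. Within this class, the law of $2S+1$ consecutive outputs determines the parameters up to relabeling of the states.

Let epoch $l$ have $2S+1+l$ frames. In its first $2S+1$ frames, compare independent uniformly drawn pairs, and regard each pair together with its outcome as an output. The cited result applies. Indeed, $\boldsymbol I+\varepsilon\boldsymbol Q$ is irreducible, aperiodic, and strictly diagonally dominant, and the matrices $p^{(i)}$ have different optima. These optima also fix the labels of the states.

The admissible parameters form a relatively open subset of a compact set. They are therefore an increasing union of compact sets $\Theta_1,\Theta_2,\dots$. On this union, the stationary block law is a continuous injective function of the parameter.

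The conditional law of block $l$ given the earlier blocks approaches the stationary law geometrically fast. Hence the empirical law of the first $l$ blocks has error $\mathcal O(l^{-1/2})$ in probability. Choose a parameter whose block law is within $l^{-1/4}$ of the empirical law, from the first $\Theta_k$ that contains one. If there is none, use a fixed parameter. With probability tending to one, this choice lies in the first $\Theta_k$ that contains the true parameter. By compactness and injectivity, it is consistent.

Let $\hat\Delta,\hat\varepsilon,\hat R$ be the resulting estimates. For the remaining $l$ frames, run Algorithm 1 from Step 0, tuned as in Theorem 1 for

$$\Delta'=(1-1/\hat R)\hat\Delta,\qquad \varepsilon'=\min\{1/4,(1+1/\hat R)\hat\varepsilon\}.$$

With probability tending to one, $(1-2/R)\Delta\le\Delta'\le\Delta$ and $\varepsilon\le\varepsilon'\le(1+2/R)\varepsilon$. On this event, conditionally on the past, the environment satisfies (A1) and (A2) with $\Delta',\varepsilon'$. The corresponding values of $F$ and $R$ are within factors $1+C/R$ of the true ones. The last term of (16) is $\mathcal O(1/l)$ uniformly over these parameter values. Averaging over the epochs proves the claim. □

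## Appendix B: Proofs of the Lower Bounds

We work in the flat environment and put $m=S-1$. For a positive probability vector $\pi$ on $\mathcal S$, define

$$\delta(\pi)=1-\max_l\pi_l,\qquad H(\pi)=-\sum_l\pi_l\log\pi_l,\qquad G(\pi)=\Big(\prod_l\pi_l\Big)^{1/m}.$$

In this appendix $\gamma\in(0,1)$ is a free parameter. Put $\beta=1$ if $m\ge2+2\gamma^{-2}$, and $\beta=0$ otherwise. With the Euclidean norm, let

$$V(\pi)=\frac1D\Big(H(\pi)+\frac3\gamma\|\pi\|^2\Big)+\beta\frac{m^2}\kappa G(\pi). \tag{18}$$

We balance the decrease of $V$ caused by a comparison against its increase caused by a possible switch. Bounding the drift of the posterior entropy is a classical method [4], and here it produces the confirmation cost. The function $G$ produces the search cost. The quadratic term is a correction that allows the two costs to be added.

**Lemma 3:** Let $\pi'$ be the posterior obtained from $\pi$ by one comparison of any pair. Then

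$$H(\pi)-\mathbf EH(\pi')\le D\delta(\pi),\qquad V(\pi)-\mathbf EV(\pi')\le(1+2\gamma)\delta(\pi).$$

*Proof:* Let the pair be $(i,j)$, with $\pi_i\ge\pi_j$. Put $d=\pi_i-\pi_j$, $y=1-\pi_i-\pi_j$, and $\delta=\delta(\pi)$. Write $\xi=1$ if $i$ wins and $\xi=-1$ otherwise. The outcome $\xi$ has probability $(1+z\xi d)/2$. Bayes' rule multiplies $\pi_i$ by $1+z\xi$ and $\pi_j$ by $1-z\xi$, and then divides all coordinates by $1+z\xi d$.

*Entropy.* Let $K(t)=\sum_{k\ge1}t^{2k}/(2k(2k-1))$. This is the Kullback–Leibler divergence of a coin with probability $(1+t)/2$ from a fair coin. The expected decrease of $H$ is the mutual information $(d+2\pi_j)K(z)-K(zd)$. We have $2K(z)=D-\kappa$. Also, $1-d^{2k-1}\le(2k-1)(1-d)$ gives $dK(z)-K(zd)\le\kappa d(1-d)/2$. Since $1-d=y+2\pi_j$,

$$H(\pi)-\mathbf EH(\pi')\le D\pi_j+\frac\kappa2dy\le D\Big(\pi_j+\frac{dy}3\Big). \tag{19}$$

Choose a largest coordinate $o$, taking $o=i$ if possible, so that $o\ne j$. If $o=i$, then $\delta=\pi_j+y$. Otherwise $\delta\ge\pi_j+\pi_i\ge\pi_j+d$. In both cases (19) gives the first assertion.

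*Quadratic term.* Since $\mathbf E\pi'=\pi$,

$$\mathbf E\|\pi'\|^2-\|\pi\|^2\ge\operatorname{Var}(\pi_i')=\frac{\pi_i^2z^2(1-d)^2}{1-z^2d^2}\ge\frac38Dd^2(1-d)^2. \tag{20}$$

The second assertion now follows when $\beta=0$, so assume that $\beta=1$.

*Product term.* By Bayes' rule and the arithmetic–geometric mean inequality,

$$\mathbf EG(\pi')=G(\pi)e^{-\kappa/m}\,\frac12\sum_{\xi=\pm1}(1+z\xi d)^{-1/m}\ge G(\pi)\exp\Big(-\frac{\kappa-z^2d^2/2}m\Big).$$

Consequently,

$$\frac{m^2}\kappa\big(G(\pi)-\mathbf EG(\pi')\big)\le mG(\pi)\Big(1-\frac38d^2\Big). \tag{21}$$

Put $y'=\sum_{l\notin\{o,i,j\}}\pi_l$. Of the $m$ coordinates other than $o$, a number $t\in\{1,2\}$ belong to the pair. Multiply these by $\gamma$, and the others by $\gamma^{-t/(m-t)}\le\gamma^{-\gamma^2}\le1+\gamma$. Their product is unchanged. Since $\pi_o\le1$, the arithmetic–geometric mean inequality gives

$$mG(\pi)\le\gamma(\delta-y')+(1+\gamma)y'=\gamma\delta+y'. \tag{22}$$

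*Combination.* If $o\ne i$, then $\delta=\pi_i+\pi_j+y'$. By (19)–(22), the decrease of $V$ is at most $\pi_j+\pi_i/3+y'+\gamma\delta\le(1+\gamma)\delta$.

If $o=i$, then $y'=y$, and the decrease is at most

$$(1+\gamma)\delta+y\Big(\frac d3-\frac38d^2\Big)-\frac9{8\gamma}d^2(1-d)^2 .$$

For $d\le3\gamma$, the middle term is at most $\gamma\delta$. For $d\ge8/9$, it is nonpositive. For $3\gamma<d<8/9$, we have $(1-d)^2\ge y/9$. The subtracted term is then at least $3dy/8$, which is at least the middle term. □

**Lemma 4:** Let $\tilde\pi$ be obtained from $\pi$ by one transition of the optimum, and write $\tilde\delta=\delta(\tilde\pi)$. Then

$$H(\tilde\pi)-H(\pi)\ge\varepsilon\big(\log(1/\tilde\delta)-2\big), \tag{23}$$

$$V(\tilde\pi)-V(\pi)\ge B_1(1-\tilde\delta)+\frac\varepsilon D\big(\log(1/\tilde\delta)-2\log S-C\gamma^{-2}\big). \tag{24}$$

*Proof:* Put $\alpha=\varepsilon S/m\le2\varepsilon$, so that $\tilde\pi_l=(1-\alpha)\pi_l+\varepsilon/m$. A largest coordinate $o$ of $\pi$ is also largest for $\tilde\pi$, and $\delta(\pi)\le\tilde\delta\le m/S$. By concavity,

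$$H(\tilde\pi)-H(\pi)\ge\nabla H(\tilde\pi)\cdot(\tilde\pi-\pi)=\frac\alpha{1-\alpha}\Big[\frac1S\sum_l\log\frac1{\tilde\pi_l}-H(\tilde\pi)\Big].$$

The bracket is at least $\log S-H(\tilde\pi)\ge0$, so the factor $1/(1-\alpha)$ may be dropped. Jensen's inequality gives

$$\sum_{l\ne o}\log(1/\tilde\pi_l)\ge m\log(m/\tilde\delta),\qquad H(\tilde\pi)\le\log2+\tilde\delta\log m .$$

Since $\alpha\tilde\delta\le\varepsilon$, (23) follows.

Next, $\|\tilde\pi\|^2\ge(1-\alpha)^2\|\pi\|^2\ge\|\pi\|^2-4\varepsilon$. Finally, superadditivity of the geometric mean gives

$$G(\tilde\pi)\ge\tilde\pi_o^{1/m}\Big[(1-\alpha)\Big(\prod_{l\ne o}\pi_l\Big)^{1/m}+\frac\varepsilon m\Big]\ge(1-\alpha)^{S/m}G(\pi)+S^{-1/m}\frac\varepsilon m .$$

Here $(1-\alpha)^{S/m}\ge1-\varepsilon(1+3/m)$, $S^{-1/m}\ge1-(\log S)/m$, and $mG(\pi)\le\delta(\pi)\le\tilde\delta$. Therefore

$$m^2\big(G(\tilde\pi)-G(\pi)\big)\ge\varepsilon\big[S(1-\tilde\delta)-4-\log S\big].$$

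Since $1/\kappa\le2/D$, these estimates prove (24) when $\beta=1$. When $\beta=0$, we have $B_1\le C\gamma^{-2}\varepsilon/D$, and (24) follows from the entropy and norm estimates by enlarging $C$. □

### Proof of the Lower Bound in Theorem 1

Fix a tracker. Let $\pi[n]$ be the posterior of $s^*[n]$ given the pairs and outcomes before frame $n$. The tracker's random numbers carry no further information about $s^*[n]$. Hence $P(\hat s[n]\ne s^*[n])\ge\mathbf E\delta(\pi[n])$, and $\pi[n+1]$ arises from $\pi[n]$ by the two operations in Lemmas 3 and 4. Put

$$\bar\delta=\liminf_{T\to\infty}\frac1T\sum_{n=1}^T\mathbf E\delta(\pi[n])\ge\varepsilon .$$

Sum the two inequalities for $V$ over the frames and divide by $T$. The function $V$ is bounded, so the telescoping term vanishes in the limit. Apply Jensen's inequality to the logarithm, and pass to the limit along horizons that realize $\bar\delta$. This gives

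$$(1+2\gamma)\bar\delta\ge B_1(1-\bar\delta)+\frac\varepsilon D\big(\log(1/\bar\delta)-2\log S-C\gamma^{-2}\big). \tag{25}$$

If $\bar\delta>B$, there is nothing to prove. Otherwise $2+D/\varepsilon=2+R/B\le3R/\bar\delta$, so

$$\frac\varepsilon D\log\frac1{\bar\delta}\ge B_2-\frac BR\log(3R).$$

Take $\gamma=R^{-1/3}$ and recall that $S\le R$. Then (25) yields $(1+2\gamma+B)\bar\delta\ge B(1-CR^{-1/3})$, and hence $\bar\delta\ge F(1-CR^{-1/3})$.

The same averaging applied to $H$ alone gives $D\bar\delta\ge\varepsilon(\log(1/\bar\delta)-2)$. Thus $\bar\delta\ge\min\{e^{-3},B/R\}$. Using this bound for $R$ below an absolute constant, and the preceding bound above it, we obtain $\bar\delta\ge cF$. □

### Proof of Proposition 1

Let $\ell=\lceil\log_{4/3}m\rceil\le2m$. For $n>\ell$, let $\zeta$ be a code of largest probability under $\pi[n-\ell]$.

Mutual information is at most the mean divergence from any reference law determined by the past and the pair. Take as reference the law of the outcome when $\zeta$ is optimal. The divergence is at most $D$. It vanishes unless $s^*[n]\ne\zeta$ and the pair contains one of these two codes.

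Condition on the whole path of the optimum and on the frames before $n-\ell$. For every code $l$ and every $t\ge n-\ell$,

$$P(Y[t+1]=l)\le\frac34P(Y[t]=l)+\frac3{4m}.$$

Thus $P(Y[n]=l)\le(3/4)^\ell+3/m\le4/m$, and the pair in frame $n$ contains $l$ with conditional probability at most $5/m$. Unconditionally, $P(s^*[n]\ne\zeta)\le\mathbf E\delta(\pi[n-\ell])+\ell\varepsilon$. The expected decrease of entropy in frame $n$ is therefore at most

$$\frac{10D}m\big(\mathbf E\delta(\pi[n-\ell])+\ell\varepsilon\big).$$

Average this together with (23), as in the preceding proof. Since $10D\ell/m\le11$,

$$\bar\delta\ge\frac{\varepsilon m}{10D}\big(\log(1/\bar\delta)-13\big).$$

If $\bar\delta>e^{-26}$, then (9) holds. Otherwise $\bar\delta\ge(B_1/80)\log(1/\bar\delta)$. The ratio $t=\bar\delta/B_1$ then satisfies $t\ge26/80$ and $81t\ge80t+\log t\ge\log(1/B_1)$. Hence $t\ge c\log(2+1/B_1)$, which proves (9). □

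## References

[1] G. Alexandrovich, H. Holzmann, and A. Leister, "Nonparametric identification and maximum likelihood estimation for hidden Markov models," *Biometrika*, vol. 103, pp. 423–434, 2016.

[2] S. Andradóttir, "A global search method for discrete stochastic optimization," *SIAM J. Optimiz.*, vol. 6, pp. 513–530, 1996.

[3] S. Assadi and C. Wang, "Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits," in *Proc. ACM Symp. Theory of Computing*, 2020.

[4] M. V. Burnashev, "Data transmission over a discrete channel with feedback: Random transmission time," *Probl. Inform. Transm.*, vol. 12, no. 4, 1976.

[5] B. Chen and P. I. Frazier, "Dueling bandits with weak regret," in *Proc. Int. Conf. Machine Learning*, 2017.

[6] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, pp. 755–770, 1959.

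[7] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.*, vol. 63, pp. 1–10, 1996.

[8] P. Kolpaczki, V. Bengs, and E. Hüllermeier, "Non-stationary dueling bandits," arXiv:2202.00935, 2022.

[9] V. Krishnamurthy, X. Wang, and G. Yin, "Spreading code optimization and adaptation in CDMA via discrete stochastic approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 9, 2004.

[10] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[11] O. Namvar Gharehshiran, V. Krishnamurthy, and G. Yin, "Adaptive search algorithms for discrete stochastic optimization: A smooth best-response approach," arXiv:1402.3354, 2014.

[12] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[13] A. Pambukyan and H. Nersisyan, "Sliding-window detection of hidden regimes under stochastic switching," arXiv:2611.34905, 2026.

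[14] E. M. Saad, A. Carpentier, T. Kocák, and N. Verzelen, "On weak regret analysis for dueling bandits," in *Advances in Neural Information Processing Systems*, 2024.

[15] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," arXiv:2310.17223, 2023.

[16] P. Wang and Y.-X. Ding, "Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits," arXiv:2606.01799, 2026.

[17] Q. Xu, Y. Mei, and G. V. Moustakides, "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Trans. Inform. Theory*, vol. 67, 2021.

[18] G. Yin, V. Krishnamurthy, and C. Ion, "Regime switching stochastic approximation algorithms with application to adaptive discrete stochastic optimization," *SIAM J. Optimiz.*, vol. 14, pp. 1187–1215, 2004.
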